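# A note on the converse of Wilks' theorem in profile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andresen (2014) showed that the Fisher expansion of a profile M-estimator can hold while the Wilks expansion fails. We ask the opposite question for the class from which his examples are drawn: Gaussian log-likelihoods with an arbitrary deterministic perturbation. For estimators that converge at the usual rate, the Wilks phenomenon implies the Fisher expansion if and only if the target dimension is at most two or the nuisance dimension is bounded. No smoothness is needed, and in target dimension one or two, correct coverage at a single level suffices. In all remaining cases we construct a contrast whose excess is asymptotically chi-square uniformly over the whole parameter space, while its maximizer is asymptotically Stein's shrinkage estimator. We also give a sharp finite sample stochastic lower bound for the excess.

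*AMS Subject Classification:* Primary 62F12. Secondary 62F25, 62C15.

## 1 Introduction

We continue the comparison of the Fisher and Wilks results in Andresen (2014). Let $\upsilon=(\theta,\eta)\in\mathbb R^p\times\mathbb R^m$ consist of a target and a nuisance, and put $p^*=p+m$. After multiplying parameter and observation by $\sqrt n$, both critical examples of that paper take the following form. Under $\mathbb P_\upsilon$ one observes $(X,Y)\sim N(\upsilon,I_{p^*})$, and the contrast is

$$\mathcal L(\upsilon)=\langle X,\theta\rangle+\langle Y,\eta\rangle-\|\upsilon\|^2/2+f(\upsilon).\tag{1.1}$$

We allow any upper semicontinuous $f:\mathbb R^{p^*}\to[-\infty,\infty)$, not identically $-\infty$, such that $\mathcal L$ tends to $-\infty$ at infinity for every value of the data. After a linear change of coordinates, this covers Gaussian regression with known variance, a full rank design, and general penalties or constraints, convex or not.

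Let $\tilde\upsilon=(\tilde\theta,\tilde\eta)$ be a measurable maximizer of $\mathcal L$. The profile contrast and the (doubled) *excess* are

$$\breve L(\theta)=\max_\eta\mathcal L(\theta,\eta),\qquad T(\theta)=2\{\breve L(\tilde\theta)-\breve L(\theta)\}.$$

In asymptotic statements $p$ is fixed, while $f=f_n$ and $m=m_n$ vary freely. We consider three properties.

- $(\mathcal W)$ *Wilks phenomenon.* For every bounded sequence $\upsilon_n=(\theta_n,\eta_n)$, the law of $T(\theta_n)$ under $\mathbb P_{\upsilon_n}$ converges to $\chi^2_p$.
- $(\mathcal F)$ *Fisher expansion.* $\tilde\theta-X\to0$ in $\mathbb P_0$-probability.
- $(\mathcal C)$ *Concentration.* $\|\tilde\upsilon\|=O_{\mathbb P_0}(\sqrt{p^*})$.

Property $(\mathcal W)$ makes the confidence sets $\{\theta:T(\theta)\le c\}$ locally uniformly valid. Property $(\mathcal F)$ says that $\tilde\theta$ is equivalent to the efficient estimator $X$. By contiguity it then holds along all bounded sequences $\upsilon_n$.

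Andresen's second example suggests that Wilks is the more demanding of the two results. This leads to two questions.

1. Can a perturbation make the excess systematically smaller than $\chi^2_p$, and thereby mask an error in the estimator?
2. Does $(\mathcal W)$, which concerns only the law of a scalar, imply $(\mathcal F)$?

The answer to the first is no, on average over $\theta$ (Theorem 2.1). The answer to the second involves a critical dimension that does not depend on $n$: given $(\mathcal C)$, the implication holds exactly when $p\le2$ or $m_n$ is bounded (Corollary 2.5).

Earlier work derives the two results from a local quadratic approximation; see Portnoy (1988), Murphy and van der Vaart (2000), Spokoiny (2012, 2024), Andresen and Spokoiny (2014) and Naumov et al. (2026). He et al. (2021) and Chardon et al. (2026) locate the breakdown of the chi-square approximation in particular models. Sur et al. (2019) find an inflated chi-square limit in logistic regression. We know of no earlier theorem that deduces the Fisher expansion from the law of the excess.

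The closest result is Joshi's (1969) theorem. For $p\le2$, the usual confidence ball for a normal mean is essentially the only procedure with at least its coverage and at most its expected volume at every $\theta$. For $p\ge3$ this fails (Brown, 1966; Joshi, 1967). We borrow the limiting Bayes argument of that literature, which goes back to Blyth (1951), but we assume nothing about volume. Our counterexample combines the estimator of Stein (1956) with a randomly shifted version of the grid of hyperplanes in Andresen's first example.

## 2 The result of Andresen and Spokoiny and its converse

We first recall the forward direction for (1.1). The stochastic part of $\mathcal L$ is linear and Gaussian, so the moment conditions of Andresen and Spokoiny (2014) hold. Their global condition holds if $|f(\upsilon)|\le\|\upsilon\|^2/4$, which also makes $0$ the maximizer of $\mathbb E_0\mathcal L$. The local condition and the weaker form studied by Andresen (2014) read as follows.

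- $(\mathcal L_0)$: $\ \|\nabla^2f(\upsilon)\|\le C\|\upsilon\|/\sqrt n$.
- $(\mathcal L_0)'$: $\ |f(\upsilon)|\le C\|\upsilon\|^3/\sqrt n$.

Under $(\mathcal L_0)$, with $\diamondsuit=p^*/\sqrt n$, their theorem gives

$$\|\tilde\theta-X\|=O_{\mathbb P_0}(\diamondsuit),\qquad T(0)-\|X\|^2=O_{\mathbb P_0}(\sqrt p\,\diamondsuit+\diamondsuit^2).$$

Under $(\mathcal L_0)'$ both errors vanish if $p^{*3}/n\to0$, and Andresen's first example shows that this ratio is critical.

None of these conditions is assumed below. We write $G_p$ for the distribution function of $\chi_p^2$, $Z$ for a standard normal vector, and $\langle x\rangle=(1+\|x\|^2)^{1/2}$.

### 2.1 A lower bound for the excess

**Theorem 2.1.** *Let $p,m,f,\theta_0,\eta$ and $R>0$ be arbitrary. Draw $\vartheta\sim N(\theta_0,R^2I_p)$, and then the data from $\mathbb P_{(\vartheta,\eta)}$. With $a=\sqrt{1+R^{-2}}$,*

$$\mathbb P\big(T(\vartheta)\le c\big)\le G_p\Big(\frac{1+a}{2}\,c\Big)\qquad\text{for all }c>0.$$

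*Equality holds for all $c$ when $f(\theta,\eta)=-(a-1)\|\theta-\theta_0\|^2/2$.*

**Remark 2.1.** Thus one ridge penalty stochastically minimizes the excess among all perturbations, whatever the nuisance dimension. Letting $R\to\infty$ gives $\inf_\theta\mathbb P_{(\theta,\eta)}(T(\theta)\le c)\le G_p(c)$ for every $f$, $\eta$ and $c$.

### 2.2 Critical target dimension

The next result needs much less than $(\mathcal W)$: an inequality, at one level and one value of the nuisance.

**Theorem 2.2.** *Suppose that for some $c>0$,*

$$\liminf_{n\to\infty}\mathbb P_{(\theta,0)}\big(T(\theta)\le c\big)\ge G_p(c)\qquad\text{for every }\theta\in\mathbb R^p.\tag{2.1}$$

*(a) If $p\le2$, then $(\mathcal F)$ holds. Moreover, for every $\theta$ the Wilks expansion $T(\theta)-\|X-\theta\|^2\to0$ holds in $\mathbb P_{(\theta,0)}$-probability.*

*(b) For any $p$ and $\varepsilon\in(0,1)$ there is $C=C(p,c,\varepsilon)$ such that for all $R\ge1$,*

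$$\limsup_{n\to\infty}\ \operatorname{vol}\Big\{\|\theta\|\le R:\ \mathbb P_{(\theta,0)}\big(\|\tilde\theta-X\|>\varepsilon\big)>\varepsilon\Big\}\le CR^{p-2}.$$

**Remark 2.2.** There is no restriction on $m_n$. By translating $f_n$, the nuisance value $0$ can be replaced with any sequence $\eta_n$. So for one or two target parameters, a penalty that asymptotically moves $\tilde\theta$ causes undercoverage somewhere at *every* confidence level.

For larger $p$ the implication survives when the nuisance dimension is bounded.

**Theorem 2.3.** *If $m_n$ is bounded, then $(\mathcal W)$ and $(\mathcal C)$ imply $(\mathcal F)$, for every $p$.*

### 2.3 Wilks without Fisher

Let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto its first three coordinates.

**Theorem 2.4.** *Let $p\ge3$ and $m_n\to\infty$. There are $\delta>0$ and smooth bounded functions $f_n$, with $|f_n(\upsilon)|\le\|\upsilon\|^2/4$, such that $(\mathcal C)$ holds and*

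$$\sup_{\upsilon=(\theta,\eta)\in\mathbb R^{p^*}}\ \sup_{c>0}\ \big|\mathbb P_\upsilon(T(\theta)\le c)-G_p(c)\big|\to0,\tag{2.2}$$

*while, uniformly in $\upsilon$,*

$$\tilde\theta=X-\frac{\delta\,\Pi X}{2(1+\delta\|\Pi X\|^2)}+o_{\mathbb P_\upsilon}(1).\tag{2.3}$$

*In particular $(\mathcal F)$ fails. If $p^{*3}/n\to\infty$, the $f_n$ can be chosen to satisfy $(\mathcal L_0)'$ as well.*

**Remark 2.3.** The ratio in the last claim cannot be improved, since under these conditions $p^{*3}/n\to0$ gives $(\mathcal F)$.

**Corollary 2.5.** *Fix $p$ and $(m_n)$. Properties $(\mathcal W)$ and $(\mathcal C)$ imply $(\mathcal F)$ for all sequences of contrasts (1.1) if and only if $p\le2$ or $(m_n)$ is bounded.*

Sufficiency is given by Theorems 2.2 and 2.3. For necessity, apply Theorem 2.4 along a subsequence with $m_n\to\infty$, and take $f_n=0$ for the other $n$.

### 2.4 Proof of Theorem 2.1

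The following notation is used in all proofs. Since $Y$ is independent of $X$ and its law does not involve $\theta$, we may condition on $Y=y$. Suppressing $y$, put

$$h(\theta)=\max_\eta\{f(\theta,\eta)-\|y-\eta\|^2/2\},\qquad u(x)=\max_\theta\{h(\theta)-\|x-\theta\|^2/2\}.$$

Then $T(\theta)=t(\theta,X)$, where

$$t(\theta,x)=\|x-\theta\|^2+2u(x)-2h(\theta)\ge0.\tag{2.4}$$

The function $\|x\|^2+2u(x)$ is finite and convex, so $t(\theta,\cdot)$ is convex. When $h(\theta)$ and $h(\theta')$ are finite,

$$t(\theta,x)+t(\theta',x')=t(\theta,x')+t(\theta',x)-2\langle\theta-\theta',x-x'\rangle.\tag{2.5}$$

This identity underlies the familiar approximate monotonicity of $\varepsilon$-subdifferentials. We use it in the rotated coordinates of Minty (1962).

**Lemma 2.6.** *For $a,c>0$ and $\mu\in\mathbb R^p$, the set $\{z:\ t((\mu-z/2)/a,\ \mu+z/2)\le c\}$ has at most the volume of a ball of radius $\sqrt{ac}$.*

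*Proof.* For two points $z,z'$ of the set, (2.5) and $t\ge0$ give $2c\ge\|z-z'\|^2/(2a)$. So the diameter is at most $2\sqrt{ac}$. By the isodiametric inequality, a ball has the largest volume among sets of given diameter. ∎

To prove the theorem, translate so that $\theta_0=0$. The jointly Gaussian vectors $X$ and $a\vartheta$ both have covariance $(1+R^2)I_p$, and their cross-covariance is a multiple of $I_p$. Hence $\mu=(X+a\vartheta)/2$ and $z=X-a\vartheta$ are independent. The covariance of $z$ is

$$\big(1+(a-1)^2R^2\big)I_p=\frac{2a}{1+a}I_p.$$

Condition on $(\mu,Y)$. A centered ball has the largest Gaussian measure among sets of given volume, so Lemma 2.6 yields

$$\mathbb P(T(\vartheta)\le c)\le\mathbb P(\|z\|^2\le ac)=G_p\big((1+a)c/2\big).$$

For the ridge penalty, $T(\theta)=\|X-a\theta\|^2/a$, which gives equality. ∎

### 2.5 Proof of Theorem 2.2

Let $\gamma$ be the standard normal density, let $B=\{z:\|z\|^2\le c\}$, and let $\gamma_c$ be the value of $\gamma$ on $\partial B$. For fixed $y$ define

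$$A_\mu=\{z:t(\mu-z/2,\mu+z/2)\le c\},\qquad d(\mu)=\int_{B\setminus A_\mu}(\gamma(z)-\gamma_c)\,dz\ge0.$$

We show that (2.1) makes the defect $d$ small, and that a small defect makes $u$ nearly constant.

#### 2.5.1 Coverage controls the defect

**Lemma 2.7.** *Let $\pi>0$ be integrable, and suppose $|\pi(\mu-z/2)-\pi(\mu)|\le\pi(\mu)\beta(\mu)e^{\|z\|}$ for all $\mu,z$. Then, with $C=C(p,c)$,*

$$\int\pi(\theta)\big\{\mathbb P(t(\theta,\theta+Z)\le c)-G_p(c)\big\}\,d\theta+\frac12\int\pi(\mu)\,d(\mu)\,d\mu\le C\int\pi\beta^2 .$$

*Proof.* The first term equals

$$\int d\mu\int(1_{A_\mu}-1_B)(z)\,\pi(\mu-z/2)\gamma(z)\,dz.$$

Lemma 2.6 gives $\int(1_{A_\mu}-1_B)\le0$, and therefore

$$\int(1_{A_\mu}-1_B)\gamma\le\int(1_{A_\mu}-1_B)(\gamma-\gamma_c)=-\int_{A_\mu\triangle B}|\gamma-\gamma_c|.$$

So the inner integral is at most

$$\pi(\mu)\int_{A_\mu\triangle B}\big(\beta(\mu)e^{\|z\|}\gamma-|\gamma-\gamma_c|\big)\,dz\le\pi(\mu)\big\{I(\beta(\mu))-d(\mu)/2\big\},$$

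where $I(\beta)=\int\big(\beta e^{\|z\|}\gamma-|\gamma-\gamma_c|/2\big)_+dz$.

The integrand of $I(\beta)$ is at most $C\beta$ and vanishes unless $|\gamma-\gamma_c|\le C\beta$. For small $\beta$ this set is a shell of volume $O(\beta)$, so $I(\beta)\le C\beta^2$. For the other $\beta$, the same bound follows from $I(\beta)\le\beta\int e^{\|z\|}\gamma$. ∎

Take $\pi(\mu)=\langle\mu\rangle^{-\kappa}\langle\mu/R\rangle^{-p-1}$ with $0\le\kappa\le1/2$ and $R\ge1$. The ratio $\langle\mu+v\rangle/\langle\mu\rangle$ lies between $(1+\|v\|)^{-1}$ and $1+\|v\|$. Integrating $\nabla\pi$ along a segment therefore shows that the lemma applies with

$$\beta(\mu)=C_p\big\{\kappa\langle\mu\rangle^{-1}+R^{-1}\langle\mu/R\rangle^{-1}\big\}.$$

For $\kappa=0$ we have $\int\pi\beta^2\le CR^{p-2}$. For $p\le2$ and $\kappa>0$,

$$\int\pi\beta^2\le C\kappa^2\int\langle\mu\rangle^{-2-\kappa}d\mu+CR^{-2}\int\|\mu\|^{-\kappa}\langle\mu/R\rangle^{-p-3}d\mu\le C(\kappa+R^{-\kappa}).$$

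Now average the lemma over $Y$, and write $\bar d_n=\mathbb E\,d_n$. By (2.1) and Fatou's lemma, the first term has nonnegative lower limit. Thus

$$\limsup_n\int\pi\,\bar d_n\le C\int\pi\beta^2.\tag{2.6}$$

If $p\le2$, let $R\to\infty$ and then $\kappa\to0$. The right side tends to zero, and $\pi\to1$ locally uniformly. Hence

$$\int_K\bar d_n\to0\qquad\text{for every compact }K.\tag{2.7}$$

#### 2.5.2 A small defect makes $u$ flat

Let $\operatorname{osc}(u;x,\rho)$ be the oscillation of $u$ on the closed ball with center $x$ and radius $\rho$.

**Lemma 2.8.** *For each $\alpha>0$ there is $M=M(p,c,\alpha)$ such that, for all $m,f,y,\theta$,*

$$\int_{\|\mu-\theta\|\le M}d(\mu)\,d\mu\le1/M\quad\Longrightarrow\quad\operatorname{osc}(u;\theta,1/\alpha)\le\alpha.$$

*Proof.* Otherwise, after translating, there is a deterministic sequence with $d_j\to0$ in $L^1_{\rm loc}$ and $\operatorname{osc}(u_j;0,1/\alpha)>\alpha$. Since $\gamma>\gamma_c$ in the interior of $B$, we can pass to a subsequence along which $1\{t_j(\theta,x)>c\}\to0$ for almost every pair with $\|x-\theta\|^2<c$.

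By Fubini's theorem and convexity in $x$, there is then a set $\Theta$ of full measure such that

$$\theta\in\Theta,\ \|x-\theta\|^2<c\quad\Longrightarrow\quad t_j(\theta,x)\le c\ \text{ for all large }j.$$

For $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|^2<c$, identity (2.5) gives, for large $j$,

$$t_j(\theta,\theta)+t_j(\theta',\theta')\le2c-2\|\theta-\theta'\|^2.$$

As $\Theta$ is dense, the right side can be made arbitrarily small. So $t_j(\theta,\theta)\to0$ for all $\theta\in\Theta$. Now

$$0\le t_j(\theta,\theta')=t_j(\theta,\theta)+\|\theta-\theta'\|^2+2u_j(\theta')-2u_j(\theta)$$

shows that $\limsup_j\{u_j(\theta)-u_j(\theta')\}\le\|\theta-\theta'\|^2/2$ for all $\theta,\theta'\in\Theta$. Any two points of $\Theta$ are joined by a chain in $\Theta$ whose squared steps have arbitrarily small sum. Hence $u_j(\theta)-u_j(\theta')\to0$.

Fix $\theta'\in\Theta$. The convex functions $\|x\|^2/2+u_j(x)-u_j(\theta')$ converge to $\|x\|^2/2$ on a dense set, and hence locally uniformly (Rockafellar, 1970, Theorem 10.8). This is a contradiction. ∎

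#### 2.5.3 The two expansions

Lemma 2.8 and Markov's inequality give

$$\mathbb P\big(\operatorname{osc}(u_n;\theta,1/\alpha)>\alpha\big)\le M\int_{\|\mu-\theta\|\le M}\bar d_n.\tag{2.8}$$

Let $x'$ be the point at distance $\min(1,\|\tilde\theta-X\|)$ from $X$ in the direction of $\tilde\theta$. From $t(\tilde\theta,X)=0\le t(\tilde\theta,x')$ we obtain

$$\min(1,\|\tilde\theta-X\|)^2\le\|X-\tilde\theta\|^2-\|x'-\tilde\theta\|^2\le2\operatorname{osc}(u_n;X,1).\tag{2.9}$$

For $p\le2$, (2.7)–(2.9) prove $(\mathcal F)$. They also give, under $\mathbb P_{(\theta,0)}$,

$$T(\theta)=\|X-\theta\|^2+t_n(\theta,\theta)+o_{\mathbb P}(1).$$

The term $t_n(\theta,\theta)\in[0,\infty]$ depends only on $Y$. So for $0<\varepsilon<c$,

$$\mathbb P_{(\theta,0)}(T(\theta)\le c)\le G_p(c)-\mathbb P(t_n(\theta,\theta)>\varepsilon)\{G_p(c)-G_p(c-\varepsilon)\}+o(1).$$

By (2.1), $t_n(\theta,\theta)\to0$ in probability. This proves (a).

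For (b), choose $\alpha\le\varepsilon^2/2$ with $\mathbb P(\|Z\|+1>1/\alpha)\le\varepsilon/2$. By (2.9), the left side of (2.8) exceeds $\varepsilon/2$ at every $\theta$ in the set considered in (b). Integrate (2.8) over $\|\theta\|\le R$. The volume of that set is then at most $C\int_{\|\mu\|\le R+M}\bar d_n$, and (2.6) with $\kappa=0$ finishes the proof. ∎

### 2.6 Proof of Theorem 2.3

It suffices to find, within any subsequence, a further one along which $(\mathcal F)$ holds. We may take $m$ constant.

**1. Compactness.** Suppose that $\phi_n$ are convex functions and $\phi_n(Z)$ is tight. Then each ball contains points at which $\phi_n$ stays bounded. Small balls around the vertices of a large simplex give an upper bound on compact sets. Together with one bounded value, this gives a lower bound. So a subsequence converges locally uniformly (Rockafellar, 1970, Theorem 10.9).

The function $\Psi_n(X,Y)=\max\mathcal L$ is convex in the data and has $\tilde\upsilon$ as a subgradient. By $(\mathcal C)$, the difference of two independent copies of $\Psi_n(X,Y)$ is tight. Subtract a constant from $f_n$ so that its median under $\mathbb P_0$ is zero. Then $\Psi_n(X,Y)$ is tight, and we may assume that $\Psi_n$ converges locally uniformly.

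Since $T(\theta)$ is tight under $\mathbb P_{(\theta,0)}$, so is $\breve L(\theta)-\langle X,\theta\rangle$, which is a convex function of $Y$. Along a diagonal subsequence, therefore, $u_n(x,y)$ converges locally uniformly to a finite limit $u(x,y)$, and $h_n(\theta,y)$ converges to a finite limit $h(\theta,y)$ for all $\theta\in\mathbb Q^p$ and all $y$. Define $t\ge0$ from these limits by (2.4).

**2. Conditioning.** By $(\mathcal W)$, the limit $t(\theta,X)$ has law $\chi^2_p$ under $\mathbb P_{(\theta,\eta)}$ for all rational $\theta$ and all $\eta$. The family $N(\eta,I_m)$ is complete. So for almost every $y$, the conditional law given $Y=y$ is $\chi_p^2$ for all rational $\theta$. Fix such a $y$.

**3. The limit is flat.** For $s>1$ put $\lambda=1-1/s$. The identity $\mathbb Ee^{\lambda t(\theta,\theta+Z)/2}=s^{p/2}$ can be rewritten as

$$e^{\lambda h(\theta)}=\mathbb E\,e^{\lambda u(\theta+\sqrt s\,Z)}.\tag{2.10}$$

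Let $s'=s+\sqrt s$ and $\lambda'=1-1/s'>\lambda$. The density of $N(\theta,sI)$ is at most $K_s$ times that of $N(\theta',s'I)$, where

$$K_s=(s'/s)^{p/2}\exp\{\|\theta-\theta'\|^2/(2\sqrt s)\}\to1\qquad(s\to\infty).$$

By Jensen's inequality and (2.10),

$$e^{\lambda h(\theta)}\le K_s\Big(\mathbb E\,e^{\lambda'u(\theta'+\sqrt{s'}Z)}\Big)^{\lambda/\lambda'}=K_se^{\lambda h(\theta')}.$$

Thus $h$ equals a constant $h_0$ on $\mathbb Q^p$. From $t(\theta,\theta)\ge0$ and continuity we get $u\ge h_0$, and (2.10) forces $u\equiv h_0$. Hence $\operatorname{osc}(u_n;X,1)\to0$ almost surely, and (2.9) gives $(\mathcal F)$. ∎

### 2.7 Proof of Theorem 2.4

It suffices to treat $p=3$. Further target coordinates on which $f$ does not depend add an independent $\chi^2_{p-3}$ variable to the excess.

We first show that the excess of Stein's estimator becomes exactly chi-square when a suitable independent nonnegative variable is added. We then let the nuisance generate that variable without moving the estimator.

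We use the following form of Legendre duality twice. Let $H$ be smooth with $\nabla^2H\succeq-I/2$, and put $H^\flat(\eta)=\min_y\{H(y)+\|y-\eta\|^2/2\}$. The minimizer is the unique solution of $\eta=y+\nabla H(y)$. So $H^\flat$ is smooth, jointly with any further parameters of $H$, and

$$\max_\eta\{H^\flat(\eta)-\|y-\eta\|^2/2\}=H(y),\qquad\text{attained at }\eta=y+\nabla H(y).\tag{2.11}$$

#### 2.7.1 The excess of Stein's estimator

For small $\delta>0$ put

$$u(x)=-\tfrac14\log(1+\delta\|x\|^2),\qquad h=u^\flat,$$

and define $t$ by (2.4). By (2.11), the contrast $h(\theta)-\|x-\theta\|^2/2$ is maximized at $\theta=x+\nabla u(x)$, which is the estimator in (2.3). At this point $\nabla h(\theta)=\nabla u(x)$. Hence $\|\nabla h\|\le\sqrt\delta$ and $\|\nabla^2h\|\le\delta$. At infinity, $\nabla h\to0$ and $h\le u\to-\infty$.

**Lemma 2.9.** *If $\delta$ is small enough, then for every $\theta\in\mathbb R^3$ there is a law $Q_\theta$ on $[0,\infty)$ such that*

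$$t(\theta,\theta+Z)+2V\sim\chi^2_3\qquad\text{for }V\sim Q_\theta\text{ independent of }Z.$$

*The law $Q_\theta$ is weakly continuous in $\theta$ and tends to the point mass at $0$ as $\|\theta\|\to\infty$.*

*Proof.* Put $\Lambda_\theta(\lambda)=(1+\lambda)^{3/2}\,\mathbb Ee^{-\lambda t(\theta,\theta+Z)/2}$ for $\lambda\ge0$. We must show that $1/\Lambda_\theta$ is the Laplace transform of a law on $[0,\infty)$. The function $\Lambda_\theta(\lambda)$ is jointly continuous. It tends to $1$ as $\|\theta\|\to\infty$, because $t(\theta,\theta+z)\to\|z\|^2$. By the continuity theorem, it remains to prove existence for $a=\|\theta\|>0$.

**1. Reduction to one dimension.** Regard $u$ also as an even function of $\rho\in\mathbb R$. Integrating out the angles gives

$$\Lambda_\theta(\lambda)=\sqrt{\frac{1+\lambda}{2\pi}}\int_{\mathbb R}\frac\rho a\exp\Big\{-\frac{1+\lambda}2(\rho-a)^2-\lambda\big(u(\rho)-h(\theta)\big)\Big\}\,d\rho.$$

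Let $\rho_0>0$ solve $\rho_0+u'(\rho_0)=a$. Define $w$, with the sign of $\rho-\rho_0$, by

$$w^2=(\rho-a)^2+2u(\rho)-2h(\theta)=(\rho-\rho_0)^2+2\{u(\rho)-u(\rho_0)-u'(\rho_0)(\rho-\rho_0)\}.$$

Step 2 shows that $\rho\mapsto w$ is smooth with derivative in $[1/2,2]$. Therefore

$$\Lambda_\theta(\lambda)=\mathbb E\,k\big(Z_1/\sqrt{1+\lambda}\big),\qquad k(w)=\frac\rho a\,e^{u(\rho)-h(\theta)}\frac{d\rho}{dw},$$

and $k$ grows at most linearly. Step 3 shows that

$$k(w)+k(-w)\ \text{ is nonincreasing for }w\ge0.\tag{2.12}$$

Given this, $\Sigma(\tau)=(2\pi)^{-1}\int_0^{2\pi}k(\sqrt{2\tau}\cos\varphi)\,d\varphi$ is nonincreasing. So $\nu(d\tau)=-e^{-\tau}d\Sigma(\tau)$ is a nonnegative measure. Writing $(Z_1,Z_2)$ in polar coordinates and integrating by parts,

$$\Lambda_\theta(\lambda)=\int_0^\infty(1+\lambda)e^{-(1+\lambda)\tau}\Sigma(\tau)\,d\tau=\Sigma(0)-\int e^{-\lambda\tau}\nu(d\tau).$$

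Taking $\lambda=0$ shows that $\nu$ has mass $\Sigma(0)-1$. Hence $Q_\theta=\sum_{i\ge0}\Sigma(0)^{-i-1}\nu^{*i}$ is a probability measure with transform $1/\Lambda_\theta$.

**2. Estimates uniform in $\theta$.** Put $s=\sqrt\delta\rho$, $r=\sqrt\delta\rho_0$, $\omega=\sqrt\delta w$ and $\ell(s)=-\frac14\log(1+s^2)$. Then

$$\omega=(s-r)\sqrt{1+\delta q},\qquad q(r,s)=2\int_0^1(1-\tau)\,\ell''(r+\tau(s-r))\,d\tau.$$

We use these formulas for all real $r,s$. Let $\mathcal S^\alpha$ be the class of smooth functions $F(r,s)$, possibly depending on $\delta$, such that

$$|\partial_r^i\partial_s^jF|\le C_{ij}\langle s\rangle^{\alpha-j}\qquad\text{for all }i,j\ge0,$$

uniformly in $r$, $s$ and small $\delta$. Orders add under multiplication. Note that $|\ell'|\le1$ and $|\ell^{(j)}(s)|\le C_j\langle s\rangle^{-j}$ for $j\ge1$.

Both $q$ and $(s-r)q$ lie in $\mathcal S^0$. Where $|s-r|\le\langle s\rangle/2$, the integral formula gives $|\partial_r^i\partial_s^jq|\le C\langle s\rangle^{-2-i-j}$, which suffices. Elsewhere we apply Leibniz' rule to

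$$(s-r)q=2\,\frac{\ell(s)-\ell(r)}{s-r}-2\ell'(r),$$

using the bounds

$$|\partial_r^i\partial_s^j(\ell(s)-\ell(r))|\le C|s-r|\langle s\rangle^{-j},\qquad|\partial_r^i\partial_s^j(s-r)^{-1}|\le C|s-r|^{-1}\langle s\rangle^{-j}.$$

A further division by $s-r$ gives the bounds for $q$. Consequently

$$r+\omega=s+\delta b,\qquad b=\frac{(s-r)q}{1+\sqrt{1+\delta q}}\in\mathcal S^0.$$

For small $\delta$ we get $\partial\omega/\partial s=1+\delta\partial_sb\in[1/2,2]$. Also $\partial s/\partial\omega=1+\delta b_1$, with $b_1=-\partial_sb/(1+\delta\partial_sb)\in\mathcal S^{-1}$. In the coordinates $(r,\omega)$, the two partial derivatives are

$$\partial_\omega=(1+\delta b_1)\partial_s,\qquad\partial_r|_\omega=\partial_r+(1-\delta\partial_rb)(1+\delta b_1)\partial_s.\tag{2.13}$$

Both map each $\mathcal S^\alpha$ into itself.

Let $g(s)=se^{\ell(s)}=s\langle s\rangle^{-1/2}\in\mathcal S^{1/2}$. Up to a positive factor that does not depend on $w$, the derivative $k'(w)$ equals

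$$J(r,\omega)=\partial_\omega\{g(s)\,\partial_\omega s\}=g'(s)+\delta\{b_1g'+(1+\delta b_1)\partial_s(b_1g)\}.$$

The last bracket lies in $\mathcal S^{-3/2}$. By the chain rule and boundedness of $b$, so does

$$\delta^{-1}\{g'(r+\omega)-g'(s)\}=b\int_0^1g''(s+\tau\delta b)\,d\tau.$$

Using (2.13) and $\langle s\rangle\asymp\langle r+\omega\rangle$, we conclude that

$$J(r,\omega)=g'(r+\omega)+\delta\Delta(r,\omega),\qquad|\partial_r^i\partial_\omega^j\Delta|\le C\langle r+\omega\rangle^{-3/2}\quad(i+j\le2).\tag{2.14}$$

Since $s(-r,-\omega)=-s(r,\omega)$, we also have $\Delta(-r,-\omega)=\Delta(r,\omega)$.

**3. Proof of (2.12).** Let $r,\omega>0$ and $\mathcal I=[\,|r-\omega|,\ r+\omega\,]$. We need $J(r,\omega)\le J(r,-\omega)$. The function $g'$ is even, and $g''(s)=-\frac14s(6+s^2)\langle s\rangle^{-9/2}$. Hence

$$g'(r-\omega)-g'(r+\omega)\ge\tfrac14W,\qquad W=\int_{\mathcal I}s\langle s\rangle^{-5/2}\,ds.$$

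By (2.14), it suffices to show that $D=\Delta(r,\omega)-\Delta(r,-\omega)$ satisfies $|D|\le CW$ with an absolute constant $C$. We then take $\delta\le1/(4C)$.

Suppose $\max(r,\omega)\le1$. Since $\Delta(0,\cdot)$ is even, $D=\int_0^r\int_{-\omega}^{\omega}\partial_r\partial_\omega\Delta$. So $|D|\le Cr\omega$, while $W\ge C^{-1}\int_{\mathcal I}s\,ds=2r\omega/C$.

Suppose $\max(r,\omega)>1$. If $\omega\le r$, integrate $\partial_\omega\Delta$ over $[-\omega,\omega]$. If $r\le\omega$, write $D=\Delta(r,\omega)-\Delta(-r,\omega)$ and integrate $\partial_r\Delta$ over $[-r,r]$. In both cases

$$|D|\le C\int_{\mathcal I}\langle s\rangle^{-3/2}\,ds.$$

On $[1/2,\infty)$ this integrand is at most $Cs\langle s\rangle^{-5/2}$. If $\mathcal I$ meets $[0,1/2)$, it contains $[1/2,1]$, so $W$ is bounded below and absorbs the remaining part. Thus $|D|\le CW$. ∎

#### 2.7.2 A grid with random phase

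Fix a smooth convex function $\sigma$ with $\sigma(x)=0$ for $x\le-1$ and $\sigma(x)=x$ for $x\ge1$. For $j\in\mathbb N$ put $h_j=\sigma(h+j)$. Then $h_j$ has compact support and $\|\nabla h_j\|\le\|\nabla h\|$. We fix $\delta$ so small that Lemma 2.9 holds and $\|\nabla^2h_j\|\le\delta+\|\sigma''\|_\infty\delta\le1/2$.

Let $\hat\theta_j(x)$ be the maximizer of $h_j(\theta)-\|x-\theta\|^2/2$, and let $t_j(\theta,x)$ be the excess of this contrast. The Hessian bound gives

$$\tfrac12\|\theta-\hat\theta_j(x)\|^2\le t_j(\theta,x)\le\tfrac32\|\theta-\hat\theta_j(x)\|^2.\tag{2.15}$$

On any bounded set, $h_j=h+j$ for large $j$. At infinity, $\nabla h_j\to0$ uniformly in $j$. It follows that, for every $z$,

$$\sup_x\|\hat\theta_j(x)-x-\nabla u(x)\|\to0,\qquad\sup_\theta|t_j(\theta,\theta+z)-t(\theta,\theta+z)|\to0.\tag{2.16}$$

Let $V_\theta$ be the quantile function of $Q_\theta$. By Lemma 2.9, the map $\theta\mapsto\min(V_\theta,j)$ is continuous into $L^1(0,1)$ and vanishes at infinity. Approximate finitely many of its values by nonnegative functions in $C_c^\infty(0,1)$, and combine them with a partition of unity in $\theta$. This gives $0\le v_j\in C_c^\infty(\mathbb R^3\times(0,1))$ with

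$$\sup_\theta\|v_j(\theta,\cdot)-\min(V_\theta,j)\|_{L^1}\le1/j.$$

Extend $v_j$ with period one in its second argument, so that it vanishes at the integers.

Let $U$ be uniform on $(0,1)$ and independent of $Z$. The laws $Q_\theta$ are tight, since $2V_\theta(U)$ is stochastically smaller than $\chi_3^2$. By Lemma 2.9 and (2.16),

$$t_j(\theta,\theta+Z)+2v_j(\theta,U)\ \Rightarrow\ \chi^2_3\qquad\text{uniformly in }\theta.\tag{2.17}$$

For a phase $\varphi\in\mathbb R$, consider the profile contrast

$$h_j(\theta)-\|X-\theta\|^2/2-v_j(\theta,j\theta_1+\varphi).\tag{2.18}$$

The subtracted term is nonnegative and vanishes on a grid of hyperplanes with spacing $1/j$. One of these passes within $1/j$ of $\hat\theta_j(X)$. By (2.15), subtracting it lowers the maximum by at most $j^{-2}$. So any maximizer of (2.18) and its excess satisfy, for all $X,\varphi,\theta$,

$$\|\tilde\theta-\hat\theta_j(X)\|\le2/j,\qquad|T(\theta)-t_j(\theta,X)-2v_j(\theta,j\theta_1+\varphi)|\le2/j^2.\tag{2.19}$$

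It remains to obtain (2.18), with a nearly uniform phase, by profiling a contrast (1.1).

#### 2.7.3 The nuisance generates the phase

For $2\le N\le m$ put

$$S(y)=\sqrt{2/N}\,\sum_{i=1}^N\cos\big(\sqrt{2\log N}\,y_i\big).$$

Under $Y\sim N(\eta,I_m)$, each cosine has mean at most $1/N$ in absolute value and variance $1/2+O(N^{-2})$. By Lindeberg's theorem and the bounded second moments, the law of $S(Y)$ tends to $N(0,1)$ in the Wasserstein distance $W_1$ as $N\to\infty$, uniformly in $\eta$. Moreover $\|\nabla^2S\|\le2\sqrt{2/N}\log N\to0$.

Let $\Phi$ be the standard normal distribution function, and put

$$\Gamma_j(\theta,s)=h_j(\theta)-v_j(\theta,j\theta_1+\Phi(s))+A_j\langle s\rangle.$$

The second derivative of $\langle s\rangle$ is $\langle s\rangle^{-3}$, which dominates the derivatives of $\Phi$ up to a constant. So for $A_j$ large, $\Gamma_j$ is convex and $2A_j$-Lipschitz in $s$. Now choose $N=N_j$ so large that:

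- $\nabla_y^2\,\Gamma_j(\theta,S(y))\succeq-I/4$ for all $\theta,y$;
- the laws of $v_j(\theta,j\theta_1+\Phi(S(Y)))$ and $v_j(\theta,U)$ are within $W_1$-distance $1/j$, for all $\theta,\eta$.

The first is possible because this Hessian is at least $-2A_j\|\nabla^2S\|\,I$. The second is possible because $v_j$ is Lipschitz and periodic, and $\Phi(Z_1)$ is uniform.

The function $\Gamma_j(\theta,S(y))$ and its gradient in $y$ are bounded by a constant $C_j$ that does not depend on $m$. Take a smooth $\psi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. Define

$$H(\theta,y)=\psi(\|y\|/\sqrt m)\,\Gamma_j(\theta,S(y)),\qquad f(\theta,\eta)=\min_y\{H(\theta,y)+\|y-\eta\|^2/2\}.$$

Derivatives of the cutoff contribute $O(C_j/\sqrt m)$ to $\nabla_y^2H$. So $\nabla_y^2H\succeq-I/2$ once $m$ exceeds some $m(j)\ge\max(N_j,64C_j)$. Then $f$ is smooth and $|f|\le C_j$. If $\|\eta\|\le\sqrt m/4$, the minimizer is $y=\eta$ and $f(\theta,\eta)=0$.

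Choose $j=j_n\to\infty$ so slowly that $m_n\ge m(j_n)$. If $p^{*3}/n\to\infty$, require also $64C_{j_n}\le m_n^{3/2}/\sqrt n$. For the finitely many $n$ where this is impossible, take $f_n=0$.

These choices give $|f_n(\upsilon)|\le\|\upsilon\|^2/4$. Under the extra requirement they also give $|f_n(\upsilon)|\le\|\upsilon\|^3/\sqrt n$, which is $(\mathcal L_0)'$. Comparing $\mathcal L(\tilde\upsilon)$ with $\mathcal L(0)$ gives $\|\tilde\upsilon\|\le4\|(X,Y)\|$, which proves $(\mathcal C)$.

By (2.11), $\breve L(\theta)=H(\theta,Y)-\|X-\theta\|^2/2$ up to a term free of $\theta$. The event $\|Y\|\ge\sqrt m/2$ has probability tending to one uniformly in $\eta$, because a noncentral chi-square variable is stochastically larger than a central one. On this event, $\breve L$ equals (2.18) with $\varphi=\Phi(S(Y))$, again up to a term free of $\theta$. This phase is independent of $X$.

Therefore (2.17), (2.19) and the choice of $N_j$ give (2.2), while (2.16) and (2.19) give (2.3). ∎

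**Remark 2.4.** Condition $(\mathcal C)$ cannot be dropped from Theorem 2.3, even for $m=1$. Take instead $H(\theta,y)=h_j(\theta)-v_j(\theta,j\theta_1+jy)+A_jy^2$, with $A_j$ large enough for convexity in $y$. The resulting $f$ is at most $C_j+A_j\eta^2/(1+2A_j)$, so it is allowed in (1.1). The law of $jY$ modulo one tends to the uniform law in total variation, uniformly in $\eta$. So (2.2) and (2.3) follow as before.

## References

Andresen, A. (2014). A note on critical dimensions in profile semiparametric estimation. arXiv:1410.4709.

Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. *Electron. J. Statist.* 8, 3077–3125.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37, 1087–1136.

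Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* 108, 741–748.

Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. *Ann. Math. Statist.* 38, 1868–1875.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* 40, 1042–1067.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 341–346.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* 95, 449–465.

Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

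Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* 40, 2877–2909.

Spokoiny, V. (2024). Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1, 197–206.

Sur, P., Chen, Y. and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* 175, 487–558.
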